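# Stable Counterfactual Models and the Identification of the Pure Direct Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Finest Fully Randomized Causally Interpretable Structured Tree Graph (FFRCISTG) models that are *stable*: their defining independences, each of which concerns a single world, survive small changes in the distributions of the independent background causes. The stable model lies between the Non-Parametric Structural Equation Model (NPSEM) and the FFRCISTG model, and it contains the standard examples of cross-world confounding. On the three-variable graph it gives the bounds of Robins and Richardson (2010) on the pure direct effect (PDE). We show that this changes when the mediator and the outcome are each generated over time by independent increments. Stability then forces the joint law of the two processes, taken in different worlds, to be infinitely divisible. If one process is Gaussian and the other counts events, it follows that the PDE is identified by the mediation formula, even when the FFRCISTG bounds are vacuous. If both count events we obtain narrower sharp bounds, while if both are Gaussian the original bounds remain sharp. Finally we give an explicit bound for finite graphs, which allows the outcome process to depend arbitrarily on its past.

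## 1 Introduction

An investigator who asserts that there is no confounding between hypertension and myocardial infarction (MI) may mean one of two things. She may mean that certain counterfactuals happen to be independent in her study population. Or she may mean that, under any one treatment, no background cause acts on both, so that the independence would persist if the background causes had somewhat different frequencies. For the effects of ordinary interventions the distinction is immaterial. In this paper we show that for the pure direct effect it can make the difference between vacuous bounds and point identification.

The PDE of Robins and Greenland (1992) is identified under the NPSEM by the mediation formula (Pearl, 2001). It is not identified under the FFRCISTG model of Robins (1986). Robins and Richardson (2010), hereafter R&R, examine the gap in two appendices. Their Appendix B describes a mechanism in which a substance acts on blood pressure only in non-smokers and on the coronary arteries only in smokers. Their Appendix C derives sharp bounds on the PDE by ranging over all laws in the FFRCISTG model.

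These appendices concern different objects. The mechanism of Appendix B satisfies the FFRCISTG assumptions whatever the distribution of the substance, whereas the laws considered in Appendix C are free to satisfy them by cancellation. We ask whether *mechanisms of the first kind can produce every value of the PDE allowed by laws of the second kind*.

On the three-variable graph they can. The answer changes once we record how the mediator and the outcome develop. Suppose that blood pressure accumulates from independent Gaussian increments, and that MIs then occur as a Poisson process. The FFRCISTG bounds are unaffected by this information. Yet we prove that no stable mechanism can create any dependence between blood pressure under one treatment and MI under the other. The cross-world independence that identifies the PDE becomes a conclusion. This follows from a general result (Theorem 6), which also yields the sharp identified set in other cases (Theorem 8).

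Further mechanisms like that of Appendix B are given by Andrews and Didelez (2021) and Robins et al. (2022). The bounds of Appendix C were extended by Tchetgen Tchetgen and Phiri (2014) and Miles et al. (2017). Earlier alternatives to the NPSEM exclude individual-level interaction (Robins, 2003), impose a weaker cross-world condition (Petersen et al., 2006), or reformulate the estimand (R&R; Nabi and Benkeser, 2026). To our knowledge, the identifying power of stability has not been studied.

We take the term 'stable' from Pearl (2000). The characterization of stable independence in Lemma 2 is due to Garrabrant et al. (2024) and Mayer (2025). That independent sources constrain a law beyond the independences they imply is known from Bell-type networks (Fritz, 2012) and from the Lovász local lemma (Kolipaka and Szegedy, 2011; He et al., 2017). It is also classical that a Brownian motion and a Poisson process with respect to a *common filtration* are independent (Ikeda and Watanabe, 1981, Ch. II). That result does not apply here, since a common filtration for two worlds would itself be a cross-world independence assumption.

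Section 2 defines the stable model. Section 3 proves the infinite divisibility theorem, and Section 4 applies it to the PDE. Section 5 treats finite graphs, and Section 6 concludes.

## 2 Stable FFRCISTG Models

Let $G$ be a directed acyclic graph whose nodes $V_1,\dots,V_r$ take values in Polish spaces. Write $V_k(pa_k)$ for the one-step-ahead counterfactual when the parents of $V_k$ are set to $pa_k$. The factual variables and all other counterfactuals are obtained by recursive substitution. A *world* is an assignment of values to all the nodes, and it determines each $pa_k$. Following R&R (Theorem 1), we define the FFRCISTG model by the condition

$$\text{in every world, } V_1(pa_1),\dots,V_r(pa_r)\text{ are mutually independent.}\tag{1}$$

The NPSEM assumes that $V_k(pa_k)=f_k(pa_k,\epsilon_k)$ with independent errors $\epsilon_k$.

### 2.1 Sources and stability

**Definition 1** *An FFRCISTG model is* stable *if its one-step-ahead counterfactuals can be represented, in joint law, as functions of finitely many independent variables $U_e$, called* sources, *with the following property. For some $\varepsilon>0$, condition (1) still holds when the law of each source is multiplied by any density with values in $[1-\varepsilon,1+\varepsilon]$, the sources remaining independent and the functions unchanged.*

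The sources are unobserved and take values in arbitrary Polish spaces. The same sources underlie every world, but the independences required to persist are only those in (1).

We use the Hoeffding decomposition (Efron and Stein, 1981). A square-integrable function $F$ of the sources is an orthogonal sum $\sum_S F_S$ over sets $S$ of sources, where $F_S$ depends only on the sources in $S$ and has mean zero in each of them. We say that a variable *reads* $U_e$ if it is not almost surely a function of the other sources. Thus $F$ reads $U_e$ if and only if $F_S\ne0$ for some $S\ni e$. By a Borel embedding into $[0,1]$, every variable is almost surely a function of the sources that it reads.

**Lemma 2** *A representation has the property in Definition 1 if and only if, in each world, no source is read by two of the counterfactuals in (1).*

This is a local form of the unconditional case of Mayer (2025, Theorem 6.4.1). We include the short argument.

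*Proof:* Sufficiency is clear. Conversely, suppose that $C$ and $D$, which we may take to be bounded and real, both read $U_e$. Then there are sets $S,S'\ni e$ and bounded centered functions $g_d,g'_d$ of $U_d$ with
$$E\Big[C\prod_{d\in S}g_d\Big]\ne0,\qquad E\Big[D\prod_{d\in S'}g'_d\Big]\neq0 .$$
Put $g_d=0$ off $S$ and $g'_d=0$ off $S'$. For all but finitely many $\lambda$, both expectations remain nonzero when $g_d$ and $g_d'$ are replaced by $h_d=g_d+\lambda g'_d$.

Now give $U_d$ the density $1+t_dh_d$. The means of $C$ and $D$ become polynomials in $t$ of degree exactly one in $t_e$, so their product has degree two in $t_e$. The mean of $CD$ has degree at most one in $t_e$. Hence $C$ and $D$ are correlated for some arbitrarily small $t$. $\square$

In words, a background cause may act on different variables in different worlds, but never on two variables in the same world. Every NPSEM is stable. So is the example in Appendix B of R&R.

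### 2.2 The three-variable graph

Consider the complete graph on a binary treatment $X$, a finite-valued mediator $Z$ and a bounded outcome $Y$. We assume throughout that $\Pr(X=x,Z=z)>0$ for all $x,z$. The PDE is $\theta-E[Y\mid X=0]$, where
$$\theta=E[Y(1,Z(0))]=\sum_zE[I(Z(0)=z)\,Y(1,z)].\tag2$$
If $Z(0)$ is independent of each $Y(1,z)$, then $\theta$ equals the mediation formula
$$\theta_{\rm med}=\sum_zE[Y\mid X=1,Z=z]\Pr(Z=z\mid X=0).\tag3$$
For binary $Z$ we have
$$\theta-\theta_{\rm med}=\operatorname{Cov}\{Z(0),Y(1,1)\}-\operatorname{Cov}\{Z(0),Y(1,0)\}.\tag4$$
If $Y$ is also binary, put $p=\Pr(Z=1\mid X=0)$ and $q_z=E[Y\mid X=1,Z=z]$. The sharp FFRCISTG bounds of R&R are
$$\max(0,p+q_1-1)+\max(0,q_0-p)\le\theta\le\min(p,q_1)+\min(1-p,q_0).\tag5$$

**Proposition 3** *On this graph the stable model and the FFRCISTG model give the same identified set for $\theta$.*

*Proof:* Given an FFRCISTG model, form the three blocks
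$$X,\qquad \{Z(0),Y(1,\cdot)\},\qquad\{Z(1),Y(0,\cdot)\}.$$
Keep the law of each block, make the blocks independent, and take them as the sources. In each world the three counterfactuals belong to different blocks, so the new model is stable. Neither the factual law nor (2) has changed. $\square$

## 3 Mediators and Outcomes Generated over Time

### 3.1 The graph

Let $G_{n,m}$ have nodes $X,A_1,\dots,A_n,Z,B_1,\dots,B_m,Y$ and, for all $i$ and $j$, the edges
$$X\to A_i\to Z\to B_j\to Y,\qquad X\to B_j .$$
Here $Z$ is a known function of the $A_i$, and $Y$ is a known function of the $B_j$. For example, the $A_i$ may be successive changes in blood pressure, $Z$ the resulting hypertensive status, $B_j$ the record of MIs in the $j$-th period of follow-up, and $Y$ the indicator of at least one MI. The parameter of interest is still (2).

In continuous time we posit Euclidean-valued processes $L(x)$ and $M(x,z)$, each on its own time interval $[0,1]$. They start at zero, are right-continuous with left limits, and are continuous in probability. For known measurable $\zeta$ and $\upsilon$,
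$$Z(x)=\zeta\{L(x)\},\qquad Y(x,z)=\upsilon\{M(x,z)\}.$$
The *piece* of $L$ over $[s,s']$ is the path $(L_t-L_s)_{s\le t\le s'}$. A pair of partitions of $[0,1]$ cuts $L$ into pieces $A_1,\dots,A_n$ and $M$ into pieces $B_1,\dots,B_m$. We call this *process model* an FFRCISTG model, a stable model or an NPSEM if it is one for $G_{n,m}$ under every pair of partitions.

By (1), all these processes have independent increments, that is, they are *additive* (Sato, 1999). Their laws are identified as the law of $L$ given $X=x$ and the law of $M$ given $X=x,Z=z$.

**Proposition 4** *Under the FFRCISTG model for $G_{n,m}$, or for the processes, every coupling of the identified laws of $Z(0)$ and the $Y(1,z)$ is compatible with the factual law. In particular, (5) remains sharp.*

*Proof:* Draw $Z(0)$ and the $Y(1,z)$ from the given coupling. Draw the family $A(0)$ from its conditional law given $Z(0)$, and each family $B(1,z)$ from its conditional law given $Y(1,z)$. Draw $X$, $A(1)$ and the $B(0,z)$ independently of these and of one another. Each family has the correct law, and each world involves only one of the coupled families, so (1) holds. For processes, use whole paths in place of families. $\square$

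Under stability there is more structure. Fix $z$. By Lemma 2 the sources can be partitioned into $n$ *rows*, with $A_i(0)$ reading only row $i$. They can also be partitioned into $m$ *columns*, with $B_j(1,z)$ reading only column $j$. Collecting the sources in row $i$ and column $j$ into one variable $U_{ij}$ gives an array with independent cells. Every $A_i(0)$ may share a cause with every $B_j(1,z)$.

### 3.2 A product formula

**Lemma 5** *Let $(U_{ij})$ be an $n\times m$ array of independent variables. Let $a_i$ be a function of row $i$ and $b_j$ a function of column $j$, all complex-valued, square-integrable and centered. Put $\alpha_i=E|a_i|^2$, $\alpha=\sum_i\alpha_i$ and $\alpha_*=\max_i\alpha_i$, and define $\beta_j,\beta,\beta_*$ likewise from the $b_j$. Then*
$$\Big|E\Big[\prod_i(1+a_i)\prod_j(1+b_j)\Big]-\exp\sum_{i,j}E[a_ib_j]\Big|\le2e^{(\alpha+\beta)/2}\Big\{\sqrt{\alpha_*}\,(1+\alpha)\beta+\sqrt{\beta_*}\,(1+\beta)\alpha\Big\}.\tag6$$

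*Proof:* Call the two products $\Phi$ and $\Psi$, and take Hoeffding decompositions over the cells, so that $E[\Phi\Psi]=\sum_SE[\Phi_S\Psi_S]$. For a set $S$ of cells write $S_i=\{j:(i,j)\in S\}$ and $S^j=\{i:(i,j)\in S\}$.

For a nonempty set $J$ of columns, let $\mu_i(J)$ be the squared norm of the component of $a_i$ on $\{i\}\times J$, and put $\mu_i(\emptyset)=1$. Define $\nu_j(I)$ from $b_j$ in the same way. Since distinct rows share no cell, and likewise distinct columns,
$$\mu(S):=E|\Phi_S|^2=\prod_i\mu_i(S_i),\qquad\nu(S):=E|\Psi_S|^2=\prod_j\nu_j(S^j).$$
Also $\sum_{J\ne\emptyset}\mu_i(J)=\alpha_i$ and $\sum_{I\neq\emptyset}\nu_j(I)=\beta_j$. Put
$$w_i=\sum_j\sum_{I\ni i}\frac{\nu_j(I)}{|I|},\qquad\text{so that}\qquad\sum_iw_i=\beta .$$

(i) *Sets with two cells in a row or in a column.* Let $\rho(S)$ be the number of rows that meet $S$. For each $i$,
$$\sum_{S:|S_i|\ge2}\rho(S)^2\mu(S)\le\alpha_i\sum_{k\ge0}(k+1)^2\frac{\alpha^k}{k!}\le2\alpha_i(1+\alpha)^2e^\alpha .$$
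Since $|S^j|\le\rho(S)$ for all $j$,
$$\sum_{S:|S_i|\ge2}\frac{\nu(S)}{\rho(S)^2}\le\sum_{j<k}\ \sum_{S:\,i\in S^j\cap S^k}\frac{\nu(S)}{|S^j|\,|S^k|}\le\tfrac12w_i^2e^\beta .$$
Now $|E[\Phi_S\Psi_S]|\le\sqrt{\mu(S)\nu(S)}$. Applying the Cauchy–Schwarz inequality and summing over $i$, the sets with two cells in some row contribute in total at most $\sqrt{\alpha_*}(1+\alpha)\beta e^{(\alpha+\beta)/2}$. The symmetric bound holds for columns.

(ii) *The remaining sets.* These have at most one cell in each row and column. For such a set, $E[\Phi_S\Psi_S]=\prod_{(i,j)\in S}c_{ij}$, where $c_{ij}=E[a_ib_j]$. Since $a_i$ and $b_j$ share only one cell, $|c_{ij}|^2\le\mu_i(\{j\})\nu_j(\{i\})$. Hence $\sum_j|c_{ij}|\le\sqrt{\alpha_iw_i}$. With the symmetric bound, this gives
$$C:=\sum_{i,j}|c_{ij}|\le\sqrt{\alpha\beta},\qquad D:=\sum_i\Big(\sum_j|c_{ij}|\Big)^2+\sum_j\Big(\sum_i|c_{ij}|\Big)^2\le\alpha_*\beta+\beta_*\alpha .$$
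Expand $\exp\sum c_{ij}$ as a sum over ordered tuples of cells. The tuples that repeat no row and no column give exactly the contribution of the remaining sets. The other tuples contribute at most
$$\sum_{k\ge2}\binom k2\frac{DC^{k-2}}{k!}=\tfrac12De^C .$$
Adding this to the bounds in (i) proves (6), because $C\le(\alpha+\beta)/2$, $\alpha_*\le\sqrt{\alpha_*}(1+\alpha)$ and $\beta_*\le\sqrt{\beta_*}(1+\beta)$. $\square$

### 3.3 Infinite divisibility across worlds

**Theorem 6** *In a stable process model, for each $z$, all finite-dimensional distributions of the pair $\{L(0),M(1,z)\}$ are infinitely divisible.*

*Proof:* Write $L=L(0)$ and $M=M(1,z)$. We use only that they are additive and that their pieces are row and column functions for every pair of partitions. These properties persist when $L_t$ is replaced by $(L_{t\wedge t_1},\dots,L_{t\wedge t_k})$, and similarly for $M$. So it suffices to consider $(L_1,M_1)$.

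(i) *Reduction.* By the Lévy–Itô decomposition (Sato, 1999, Theorem 19.2), the jumps of $L$ form a Poisson random measure. Moreover $L$ is the sum of a deterministic function, a compensated sum of its jumps, and an independent centered continuous Gaussian additive process.

Let $W$ be the terminal value of the Gaussian part. For finitely many disjoint Borel sets bounded away from zero, let $N_k$ count the jumps with size in the $k$-th set, and let $\lambda_k=EN_k$. Then $L_1$ is a limit in probability of affine functions of such vectors $(W,N)$. The increments of $W$ and $N$ over an interval are functions of the piece of $L$ over that interval. Define $W',N'_l,\lambda'_l$ from $M$. Infinite divisibility is preserved by affine maps and weak limits, so it suffices to prove it for $(W,N,W',N')$.

(ii) *The joint characteristic function.* For a real vector $t$ and complex numbers $s_k$ of modulus one, put
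$$F=e^{\mathrm it\cdot W}\prod_ks_k^{N_k},\qquad\ell=\mathrm it\cdot W+\sum_k(s_k-1)(N_k-\lambda_k).$$
Define $F'$ and $\ell'$ from $(W',N')$, with arguments $u$ and $r_l$. We claim that
$$E[FF']=E[F]\,E[F']\exp E[\ell\ell'].\tag7$$

Given a partition, define $F_i$ and $\ell_i$ by the same formulas from the increments over the $i$-th interval. Put $a_i=F_i/EF_i-1$ and $\kappa_i=E|\ell_i|^2$. Direct calculation with the normal and Poisson laws gives $E|a_i|^2=e^{\kappa_i}-1$ and $E[a_i\bar\ell_i]=\kappa_i$. Therefore
$$E\Big|\sum_ia_i-\ell\Big|^2=\sum_i(e^{\kappa_i}-1-\kappa_i).$$
The sum $\sum_i\kappa_i=E|\ell|^2$ is fixed. By continuity in probability, $\max_i\kappa_i\to0$ as the mesh tends to zero. Thus $\alpha$ stays bounded, $\alpha_*\to0$, and $\sum_ia_i\to\ell$ in mean square.

Define $b_j$ in the same way from $M$. The products in (6) are $F/EF$ and $F'/EF'$, so letting both meshes tend to zero proves (7). The array may change with the partitions, since every term in (6) depends only on the joint law of $(L,M)$.

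(iii) *A Gaussian part and a count are uncorrelated.* Let $\sigma^2=\operatorname{Var}(t\cdot W)$ and $\gamma=\operatorname{Cov}(t\cdot W,N'_l)$. By (7),
$$E[e^{\mathrm it\cdot W}r^{N'_l}]=\exp\{-\sigma^2/2+(\lambda'_l+\mathrm i\gamma)(r-1)\}.$$
The coefficient of $r^k$ on the left has modulus at most $\Pr(N'_l=k)$. Hence $e^{-\sigma^2/2}|\lambda'_l+\mathrm i\gamma|^k\le(\lambda'_l)^k$ for every $k$, which forces $\gamma=0$. By symmetry, $W'$ is uncorrelated with each $N_k$.

(iv) *Two counts are nonnegatively correlated.* Let $K$ be a sum of some of the $N_k$, and $K'$ a sum of some of the $N_l'$. Let their means be $\lambda,\lambda'$ and their covariance $\gamma$. By (7),
$$E[s^Kr^{K'}]=e^{\gamma-\lambda-\lambda'}\exp\{(\lambda-\gamma)s+(\lambda'-\gamma)r+\gamma sr\}.\tag8$$
All coefficients must be nonnegative. Those of $s$ and $r$ give $\gamma\le\min(\lambda,\lambda')$. That of $sr^k$ is a positive multiple of
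$$(\lambda'-\gamma)^{k-1}\{(\lambda-\gamma)(\lambda'-\gamma)+k\gamma\},$$
which is negative for large $k$ if $\gamma<0$. Consequently the covariances $\gamma_{kl}=\operatorname{Cov}(N_k,N'_l)$ satisfy
$$\gamma_{kl}\ge0,\qquad\gamma_{k0}:=\lambda_k-\sum_{l\ge1}\gamma_{kl}\ge0,\qquad\gamma_{0l}:=\lambda'_l-\sum_{k\ge1}\gamma_{kl}\ge0 .$$

(v) *Conclusion.* Take independent Poisson variables $P_{kl}$ with means $\gamma_{kl}$, for $(k,l)\ne(0,0)$. By (iii) and (iv), the right side of (7) is the characteristic function of the following law. The counts are $N_k=\sum_{l\ge0}P_{kl}$ and $N'_l=\sum_{k\ge0}P_{kl}$. Independently of them, $(W,W')$ is jointly normal with its actual covariance matrix. This law is infinitely divisible. $\square$

In words, two worlds can be linked only by correlating their Gaussian parts and by sharing shocks, however complicated the functions of the sources may be. The common-shock law in step (v) is the multivariate Poisson law studied by Dwass and Teicher (1957).

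## 4 Identification of the PDE

### 4.1 Point identification

**Corollary 7** *In a stable process model, suppose that for each $z$ one of $L(0)$ and $M(1,z)$ is Gaussian and the other has no Gaussian part. Then $L(0)$ is independent of each $M(1,z)$, and $\theta=\theta_{\rm med}$.*

*Proof:* Let $\xi$ collect finitely many values of the Gaussian process, and $\eta$ finitely many values of the other. By Theorem 6, $(\xi,\eta)$ has a Lévy–Khintchine representation. Its Lévy measure is carried by $\{\xi=0\}$. Its Gaussian covariance matrix has a zero $\eta$-block and hence, being positive semidefinite, zero off-diagonal blocks. The characteristic function therefore factors. Now apply (2). $\square$

The condition on the two processes is a property of the factual law. The functions $\zeta$ and $\upsilon$ may depend on the entire paths.

### 4.2 Sharp bounds

By a *clock* we mean a deterministic continuous nondecreasing map of $[0,1]$ onto itself. A Poisson process with any continuous cumulative hazard is a Lévy process run on a clock.

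**Theorem 8** *Suppose that $\zeta$ and $\upsilon$ depend only on terminal values, and that $L(0)$ and each $M(1,z)$ have the law of a Lévy process run on a clock. The identified set for $\theta$ under the stable model consists exactly of the numbers*
$$\sum_z\int I\{\zeta(a)=z\}\,\upsilon(b)\,dQ_z(a,b),\tag9$$
*where each $Q_z$ ranges over the infinitely divisible couplings of the laws of $L_1(0)$ and $M_1(1,z)$.*

*Proof:* By (2) and Theorem 6, every stable model gives a number of the form (9).

Conversely, fix the $Q_z$. For each $z$ there is a Lévy process $(\tilde L,\tilde M^z)$ whose law at time one is $Q_z$. The law of $\tilde L$ does not depend on $z$. We may therefore use a single $\tilde L$ and take the $\tilde M^z$ conditionally independent given its path.

Consider any partition. Given $\tilde L$, the pieces of $\tilde M^z$ are independent, and the conditional law of each depends only on the corresponding piece of $\tilde L$. It follows that the combined process $(\tilde L,(\tilde M^z)_z)$ has independent pieces.

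Obtain $L(0)$ and $M(1,z)$ by running $\tilde L$ and $\tilde M^z$ on their clocks. Draw $X$, $L(1)$ and the $M(0,z)$ from their identified laws, independently of one another and of the combined process. Given a pair of partitions, cut the combined process at the images of all their endpoints under all the clocks. Take as sources the resulting pieces, together with $X$ and the pieces of $L(1)$ and of the $M(0,z)$.

In a world with $x=0$, the combined process is read only by the $A_i(0)$, over non-overlapping intervals. In a world with $x=1$, the same is true of the $B_j(1,z)$. Hence the model is stable. It has the given factual law, and $\theta$ equals (9). $\square$

Call a binary variable a *threshold* variable if it indicates that a nondegenerate scalar Brownian motion with drift ends above a fixed level. Call it an *event* variable if it indicates that a Poisson process has at least one jump. In either case the process may be run on a clock.

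**Corollary 9** *Under the stable model:*

*(a) If one of $Z$ and $Y$ is a threshold variable and the other is an event variable, then $\theta=pq_1+(1-p)q_0$.*

*(b) If both are event variables, the identified set is the interval*
$$pq_1+\max(0,q_0-p)\le\theta\le\min(p,q_1)+(1-p)q_0.\tag{10}$$

*(c) If both are threshold variables, the identified set is the interval (5).*

*Proof:* Part (a) follows from Corollary 7.

For (b), let the Poisson means be $\lambda$ and $\lambda'$. The Lévy measure of $Q_z$ is carried by $(1,0)$, $(0,1)$ and $(1,1)$, and its mass $\gamma$ at $(1,1)$ is any number in $[0,\min(\lambda,\lambda')]$. Then $\Pr\{Z(0)=0,Y(1,z)=0\}=e^{\gamma-\lambda-\lambda'}$. Thus $\operatorname{Cov}\{Z(0),Y(1,z)\}$ ranges over $[0,\min(p,q_z)-pq_z]$, separately for each $z$. Now use (4).

For (c), the $Q_z$ are the bivariate normal laws with the given margins. As the correlation runs from $-1$ to $1$, the probability $\Pr\{Z(0)=1,Y(1,z)=1\}$ moves continuously from $\max(0,p+q_z-1)$ to $\min(p,q_z)$. This gives (5). $\square$

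**Example 1** Let $p=q_0=q_1=1/2$ and $E[Y\mid X=0]=1/5$. The FFRCISTG model says only that $0\le\theta\le1$, so the PDE lies in $[-0.2,\,0.8]$. If $Z$ and $Y$ are event variables, stability gives $[0.05,\,0.55]$ and determines the sign. If $Z$ is a threshold variable and $Y$ an event variable, the PDE is $0.3$.

### 4.3 An interventional interpretation

R&R separate smoking into nicotine and the other components of tobacco. Suppose that $L$ responds only to nicotine, and that $M$ responds only to $Z$ and the other components. Then $\theta$ is the incidence of MI among smokers of nicotine-free cigarettes.

Their Appendix B shows that this new treatment arm can be confounded even though neither observed arm is. Absence of confounding in the new arm is therefore, in general, a further assumption. Under the conditions of Corollary 7 it follows from stable absence of confounding in the two observed arms. The resulting prediction could be refuted by a trial of the new cigarettes.

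## 5 A Bound for Finite Graphs

We now give a version of Corollary 9(a) that requires no passage to continuous time. Add to $G_{n,m}$ all the edges $B_j\to B_k$ with $j<k$. Let the $B_j$ be binary and let each $A_i$ take values in $[0,1]$. Put
$$L=\sum_iA_i,\qquad Z=I(L>c),\qquad Y=\upsilon(B_1,\dots,B_m)\in[0,1].$$
This covers death, as well as recurrent events with history-dependent hazards. Proposition 4 still holds, with the same proof.

Suppose that, given $X=1$ and either value of $Z$:

- each hazard $\Pr(B_j=1\mid B_1,\dots,B_{j-1})$ is almost surely at most $\pi_*$;
- the sum of the $m$ hazards is almost surely at most $\Lambda$;
- the entropy of $(B_1,\dots,B_m)$, in natural units, is at most $\mathcal H$.

All three are conditions on the factual law.

**Theorem 10** *Under the stable model for this graph, for every $\delta>0$,*
$$\tfrac12|\theta-\theta_{\rm med}|\le\Lambda\Pr\big(|L-c|\le3\delta\sqrt n\ \big|\ X=0\big)+\frac{\sqrt{\pi_*}+\sqrt{\Lambda\mathcal H/n}}{\delta^2}+\frac1{4n\delta^4}.\tag{11}$$

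We use the following consequence of Marton's inequality (Marton, 1986; Boucheron et al., 2013, Theorem 8.2). If $P$ is a product of $n$ probability measures and $P(\mathcal A)=\pi>0$, then $P$ and $P(\cdot\mid\mathcal A)$ have a coupling in which the expected number of unequal coordinates is at most $\{(n/2)\log(1/\pi)\}^{1/2}$.

*Proof:* By (4) it suffices to bound $|\operatorname{Cov}\{Z(0),Y(1,z)\}|$ by the right side of (11). Fix $z$ and suppress the arguments $0$ and $(1,z)$. Partition the sources into rows, with $A_i$ reading only row $i$.

For a history $h=(b_1,\dots,b_{j-1})$ of positive probability, let $B_h$ be the corresponding one-step-ahead counterfactual for $B_j$. Put $\pi_h=EB_h$, and let $I_h$ indicate that $h$ occurs. Let $\mathcal F_h$ be generated by the sources read by the $B_{h'}$, where $h'$ ranges over the proper initial segments of $h$. Then $I_h$ is $\mathcal F_h$-measurable, and by Lemma 2, $B_h$ reads none of these sources. Let $\mathcal F_h^+$ include also the sources read by $B_h$.

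(i) *A coupling.* Telescoping the conditional means of $Y$ given $B_1,\dots,B_j$ yields
$$Y-EY=\sum_hd_hI_h(B_h-\pi_h),$$
with constants $|d_h|\le1$. We omit the terms with $\pi_h=0$.

For each $h$, group the sources read by $B_h$ according to row. Replace them by a draw from their conditional law given $B_h=1$, using Marton's coupling independently of all other sources. Let $\tilde L_h$ and $\tilde Z_h$ be the resulting values of $L$ and $Z$. Then $E[ZI_h(B_h-\pi_h)]=\pi_hE[I_h(\tilde Z_h-Z)]$, and so
$$|\operatorname{Cov}(Z,Y)|\le\sum_h\pi_h\Pr(I_h=1,\ \tilde Z_h\ne Z).\tag{12}$$

(ii) *The change in $L$.* Put $D_h=E[L\mid\mathcal F^+_h]-E[L\mid\mathcal F_h]$ and $v_h=E[D_h^2\mid\mathcal F_h]$. Given $\mathcal F_h$, the variable $D_h$ is a sum over rows of independent centered terms bounded by one. Hence $E[D_h^4\mid\mathcal F_h]\le3v_h^2+v_h$.

The variables $I_hD_h$ are orthogonal. Indeed, $I_hI_{h'}=0$ unless one history extends the other, and if $h$ properly extends $h'$ we may condition on $\mathcal F_h$. Also $E[(L-EL)I_hD_h]=E[I_hD_h^2]$. Bessel's inequality now gives
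$$\sum_hE[I_hv_h]\le\operatorname{Var}L\le n/4.\tag{13}$$

Let $\tilde D_h$ be $D_h$ evaluated after the replacement, and write $\tilde L_h-L=\tilde D_h-D_h+R_h$. Given $\mathcal F_h^+$ and the replacement values, $R_h$ is a sum of independent centered terms of variance at most one, with one term for each row that was changed. Therefore
$$E[R_h^2\mid\mathcal F_h]\le\{n\log(1/\pi_h)\}^{1/2}.$$

(iii) *Summation.* Put $u=\delta\sqrt n$. If $\tilde Z_h\neq Z$, then either $|L-c|\le3u$ or one of $|D_h|$, $|\tilde D_h|$, $|R_h|$ exceeds $u$. Since $\sum_h\pi_hI_h\le\Lambda$, the first case contributes at most $\Lambda\Pr(|L-c|\le3u)$ to (12). Next,
$$\pi_h\Pr(|D_h|>u\mid\mathcal F_h)\le\frac{\pi_*v_h}{u^2},$$
$$\pi_h\Pr(|\tilde D_h|>u\mid\mathcal F_h)=\Pr(B_h=1,|D_h|>u\mid\mathcal F_h)\le\min\Big(\pi_*,\frac{3v_h^2+v_h}{u^4}\Big)\le\frac{\sqrt{3\pi_*}\,v_h}{u^2}+\frac{v_h}{u^4}.$$
We may assume $\pi_*\le1$. By (13), these two cases together contribute at most $n\sqrt{\pi_*}/u^2+n/(4u^4)$.

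Finally, the chain rule for entropy gives $\sum_hE[I_h]\pi_h\log(1/\pi_h)\le\mathcal H$. By the Chebyshev and Cauchy–Schwarz inequalities, the case $|R_h|>u$ contributes at most $\sqrt{n\Lambda\mathcal H}/u^2$. Adding the contributions gives (11). $\square$

**Example 2** Let $m=n$ be odd. In both arms let the $A_i$ be fair coins, with $Z$ their majority. In every stratum let the $B_j$ be independent with probability $1-2^{-1/n}$, and let $Y=\max_jB_j$. All variables are binary, and for every $n$ the sharp FFRCISTG bounds are $0\le\theta\le1$.

Here we may take $\Lambda=\log2$, $\pi_*=1/n$ and $\mathcal H=O(\log n)$. The probability in (11) is $O(\delta+n^{-1/2})$. Choosing $\delta=(\log n/n)^{1/6}$ shows that, uniformly over stable models,
$$\theta=\tfrac12+O\{(\log n/n)^{1/6}\}.$$
We do not claim that this rate is optimal.

## 6 Conclusion

Table 1 summarizes the results for binary $Z$ and $Y$. The FFRCISTG model and the NPSEM each give an answer that does not depend on how the mediator and the outcome were generated. The stable model may agree with either of them or fall strictly between, and the factual law determines which case applies.

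| Mediator $Z$ | Outcome $Y$ | FFRCISTG | Stable | NPSEM |
|---|---|---|---|---|
| threshold | threshold | bounds (5) | bounds (5) | $\theta_{\rm med}$ |
| event | event | bounds (5) | bounds (10) | $\theta_{\rm med}$ |
| threshold | event | bounds (5) | $\theta_{\rm med}$ | $\theta_{\rm med}$ |
| event | threshold | bounds (5) | $\theta_{\rm med}$ | $\theta_{\rm med}$ |

Table 1: Sharp identified sets for $\theta=E[Y(1,Z(0))]$ in the process model.

The assumptions remain substantial. The graph excludes unmeasured common causes of successive increments, such as a frailty. The Appendix shows that we also cannot allow the increments of the mediator to affect one another arbitrarily. Theorem 6 concerns two worlds at a time, which suffices for the PDE, and we leave open whether it extends to three or more.

Within these limits, an investigator who accepts the graph but doubts the mediation formula in the last two rows of Table 1 cannot appeal to a mechanism like that of Appendix B of R&R. Any mechanism with independent background causes that violates the formula must owe one of its single-world independences to exact cancellation.

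## Appendix: A Stable Model with Feedback in the Mediator

We show that Theorem 10 fails if the edges $A_i\to A_{i'}$, $i<i'$, are added, even when the $A_i$ are independent in the factual law.

Let $m=2^k$ with $k\ge1$, and let $n>mk$ be odd. For each $j\le m$, take as sources $k$ fair coins with product $C_j$, and a further block of $n-mk$ fair coins with majority $T_j$. Put $B_j(1,1)=C_jT_j$, whatever the earlier outcome history.

Under $x=0$, let $A_1,\dots,A_{mk}$ be the coins that make up the $C_j$. Given values for these $mk$ variables, let $J$ be the first index whose $k$ values all equal one, with $J=1$ if there is none. Let the one-step-ahead counterfactuals for the remaining $A_i$ be the successive coins of block $J$.

Give $X$ and every other $A_i$- and $B_j$-counterfactual a private source, with success probability $1/2$ for the $A_i$ and $1/(2m)$ for the $B_j$. Let $Z$ be the majority of the $A_i$, and let $Y=\max_jB_j$. No source is read twice in any world, so the model is stable.

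Put $K=\sum_jC_j$. Given the $C_j$, the variable $T_J$ is a fair coin. If $K=0$, then $Y(1,1)=0$. If $K\ge1$, then $Y(1,1)=0$ with probability $2^{-K}$, and in that case $T_J=0$. Hence
$$\operatorname{Cov}\{T_J,Y(1,1)\}=\tfrac12E[2^{-K}I(K\ge1)]=\tfrac12\Big\{\Big(1-\frac1{2m}\Big)^m-\Big(1-\frac1m\Big)^m\Big\}.$$

Let $m\to\infty$ with $n/(mk)\to\infty$. The first $mk$ coins then have a negligible effect on the majority, so $\Pr\{Z(0)\ne T_J\}\to0$. Since $Y(1,0)$ is independent of $Z(0)$, equation (4) gives
$$\theta-\theta_{\rm med}\to\tfrac12(e^{-1/2}-e^{-1})\approx0.119 .$$
For the same factual laws, the right side of (11) tends to zero if $\delta\to0$ sufficiently slowly.
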